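# Splitting on Discrimination in Order to Remove It: Greedy Trees for Leaf Relabeling on Monotone Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamiran, Calders and Pechenizkiy grow a decision tree greedily and then relabel its leaves until a bound on discrimination holds. We ask which splitting rules make this procedure competitive with the best non-discriminatory tree of depth $d$. We study *monotone data*, in which the attributes are positively dependent (MTP$_2$, which includes independence) and the probabilities of the class and of the sensitive attribute are monotone in them. Split statistics are exact, and one leaf may receive a randomized label.

The criteria IGC, IGC−IGS and IGC/IGS can fail at any depth. For groups of fixed proportions, IGC+IGS at depth $D$ comes within $O(d/\sqrt D)$ in accuracy and discrimination, and the rate for accuracy is tight. When zero discrimination is required, however, IGC+IGS can also fail at any depth.

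Our main result is a greedy rule that succeeds by usually choosing the *most discriminatory* split. At depth $O((d/\delta)^7)$, its tree can be relabeled to satisfy any bound $\epsilon\ge0$ exactly, with accuracy within $\delta$ of every depth-$d$ tree that satisfies the bound. The depth does not depend on $\epsilon$, on the group proportions, or on the number of attributes.

## 1 Introduction

This paper concerns a two-step method for learning from biased data [10]. A tree is first grown by a local splitting criterion. Some of its leaves are then relabeled to reduce discrimination with respect to a sensitive attribute $B$.

The criteria in [10] combine the information gain for the class, IGC, with the information gain for $B$, IGS. Penalizing IGS brought no significant improvement in their experiments. Rewarding it, by the criterion IGC+IGS, sometimes improved the relabeled tree. Their analysis of relabeling takes the tree as given, and leaves open whether the greedy step supplies a tree worth relabeling.

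**Problem statement.** Fix a depth $d$ and a tolerance $\delta$. Is there a greedy rule whose tree, for every $\epsilon\ge0$, has a relabeling with discrimination at most $\epsilon$ and accuracy within $\delta$ of the best depth-$d$ tree obeying that bound? The depth of the greedy tree may depend only on $d$ and $\delta$.

**Proposed solution.** On monotone data, with exact statistics and one randomized leaf, the answer is yes. Our rule alternates one level of IGC splits with many levels of splits that maximize discrimination inside the node.

**List of Contributions.** In this setting we prove the following.

1. None of the criteria of [10] solves the problem. Neither does any node-by-node choice of weight in IGC$+\lambda\,$IGS (Theorem 1).
2. IGC+IGS solves it approximately when the group proportions are fixed, and we determine its worst-case loss of accuracy up to a constant (Theorems 2 and 3).
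3. The new rule solves it at depth $O((d/\delta)^7)$ (Theorem 4).

**Outline.** Section 2 gives an example and Section 3 discusses earlier work. Section 4 defines the problem and proves the negative result. Section 5 proves the guarantees, and Section 6 concludes.

## 2 Motivation

Suppose that applicants have a qualification $x$ and a neighborhood $y$, which are independent fair bits. The class is $x$, and an applicant belongs to the favored group with probability $(x+y)/2$.

A tree that tests only $x$ is perfectly accurate. Each of its relabelings has accuracy $1/2$ plus its discrimination, so removing the discrimination removes all predictive value. In contrast, accepting exactly the applicants with $x=1$ and $y=0$ gives accuracy $3/4$ and no discrimination. To find this classifier, the learner must split on $y$, which carries information only about $B$.

IGC+IGS finds that split here. It can miss it when one group is small, or when other attributes offer more information about $B$ but less control over discrimination.

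A small error in discrimination can also be expensive to repair. The usual remedy is to mix with a constant classifier. At $\epsilon=0$ this discards the learned classifier entirely.

## 3 Related Work

Kearns and Mansour [12] analyze greedy trees under a weak learning assumption. Klusowski and Tian [13] allow dependent attributes and compare with additive models.

The closest result is due to Blanc, Lange and Tan [3]. For monotone targets under product distributions, impurity-based trees of size $s^{\tilde O(\log s/\delta^2)}$ come within $\delta$ of the best tree of size $s$. Later work treats noise [4] and influence-based splitting on product spaces [17]. Our Theorem 2 follows the argument of [3], extending it to dependent attributes and two objectives, with depth in place of size. These earlier results impose no constraint on discrimination. Theorem 1 shows that an exact constraint calls for a different splitting statistic.

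Our Lemma 1 is the inequality of O'Donnell, Saks, Schramm and Servedio [15], as extended to monotonic measures by Duminil-Copin, Raoufi and Tassion [5]. Hutchcroft [9] gives a two-function form. We include the proof from [5], adapted to threshold tests. Splitting by the difference between two conditional distributions goes back to Friedman [6], who applied it to the class.

Menon and Williamson [14] show that the optimal fair classifier uses the conditional probabilities of both the class and $B$. This explains why learning $B$ can help, but gives no guarantee for a greedy tree. Predictors that can be post-processed for many constraints are built in [7, 8], using multicalibration and allowing additive violations. Fair trees can also be found by global search [18] or through an optimization oracle [1].

To our knowledge, no earlier result shows that a local splitting rule competes with the best shallow tree under an exact discrimination bound. The main new ingredient is Lemma 2.

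## 4 Problem Statement

### 4.1 Trees and Relabelings

The attributes $x=(x_1,\dots,x_n)$ take values in finite ordered sets and have distribution $P$. Put
$$\eta(x)=P(+\mid x),\qquad \beta(x)=P(B=0\mid x),\qquad b=P(B=0)\in(0,1),$$
$$a=2\eta-1,\qquad w=\frac{\beta-b}{b(1-b)}.$$
A classifier $f$ predicts $+$ with probability $f(x)$. Its accuracy, and its discrimination in the sense of [10], are
$$acc(f)=P(-)+E[fa],\qquad disc(f)=E[fw].$$

A *test* is a function $t(x)=1[x_i\ge\theta]$. A *box* is an event specified by outcomes of tests. We identify each node of a tree with its box.

A greedy tree is grown level by level. Every node is split by a nonconstant test that maximizes the criterion, with ties broken arbitrarily. A node with no such test is copied to the next level. Growth does not stop merely because a node is pure in the class.

A *relabeling* is a classifier that is constant on each leaf. Every relabeling can be replaced by one with the same discrimination, no smaller accuracy, and **at most one randomized leaf**. Indeed, a linear program over a cube with one equality constraint has an optimum with at most one fractional coordinate.

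The gains of a test in a node $R$ are $IGC=I(\mathit{Class};t\mid R)$ and $IGS=I(B;t\mid R)$, measured in nats. Let $g$ be $\eta$ or $\beta$ respectively. Within $R$, let $\bar g$ be its mean and $v$ the variance of $E[g\mid t]$. Pinsker's inequality and the $\chi^2$ bound give
$$8\,\mathrm{Cov}(g,t\mid R)^2\le 2v\le \text{gain}\le \frac{v}{\bar g(1-\bar g)}. \tag{1}$$

### 4.2 Monotone Data

The distribution $P$ is MTP$_2$ if
$$P(x\vee y)P(x\wedge y)\ge P(x)P(y)\quad\text{for all }x,y,$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Examples are independent attributes, ferromagnetic Ising models, and one-factor models with monotone likelihood ratios [11].

We make three assumptions.

**(A)** For each of $\eta$ and $\beta$, the attribute orders can be oriented so that $P$ is MTP$_2$ and that function is nondecreasing. The two orientations may differ. We call such data *monotone*.

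**(B)** Splitting criteria and leaf statistics are evaluated exactly under the distribution.

**(C)** Classifiers do not use $B$ at prediction time.

Some assumption like (A) is needed, since a parity of two independent fair bits is invisible to every single test at the root. The competing trees need not be monotone.

### 4.3 The Trade-Off under Information Gain

Call a criterion *averse* if strictly larger IGC together with strictly smaller IGS always gives a strictly larger score. Call it *seeking* if strictly larger IGC together with strictly larger IGS does so.

The criteria IGC, IGC−IGS and IGC/IGS are averse, where $c/0=\infty$ for $c>0$. The criteria IGS and IGC$+\lambda\,$IGS with $\lambda\ge0$ are seeking.

**Theorem 1.** *Fix any depth $D$. In each case below there are monotone data with independent binary attributes on which a depth-2 tree has discrimination $0$ and accuracy at least $0.74$, while every relabeling $f$ of the greedy depth-$D$ tree satisfies the stated bound.*

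1. *For averse criteria, $acc(f)\le0.51+disc(f)$. Here $b=1/2$.*
2. *For IGC$+\lambda\,$IGS with fixed $\lambda>0$, $acc(f)\le0.51+2\max(disc(f),0)$. Here $b$ is small.*
3. *For criteria that may change from node to node and are each averse or seeking, $disc(f)\le0$ implies $acc(f)\le0.52$. Here $b=1/2$.*

*Proof.* Take independent bits $x,y,v_1,\dots,v_D,z_1,\dots,z_D$. Each $z_i$ has mean $p$, and the other bits are fair. Let
$$\eta=0.99x+\frac{\sum_i(v_i+z_i)}{200D},\qquad \beta=b+\sigma(x+y-1)+\kappa\sum_i(z_i-p),$$
with $\sigma>0$ and $\kappa\ge0$.

Write $X(f)=E[f\,(2x-1)]$. Since $|\eta-x|\le0.01$, the accuracy of $f$ is within $0.01$ of $1/2+X(f)$. The classifier $x(1-y)$ therefore has accuracy at least $0.74$, and its discrimination is $0$. If $f$ does not depend on $y$, then
$$b(1-b)\,disc(f)\ge \tfrac{\sigma}{2}X(f)-\kappa Dp. \tag{2}$$

Consider a node of depth less than $D$ where $y$ has not been tested. Some $v_i$ and some $z_j$ are unused, and both have positive IGC. The bit $v_i$ has zero IGS. The bit $y$ has zero IGC and positive IGS. We choose parameters so that $y$ is never selected.

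For part 1, take $b=\sigma=p=1/2$ and $\kappa=0$. An averse criterion prefers $v_i$ to $y$, and (2) gives the claim.

For part 2, take $\sigma=b$, $p=1/2$ and $\kappa=0$. By (1), $IGC(v_i)\ge2/(400D)^2$. Since $\beta\le2b$, the value $IGS(y)$ tends to zero uniformly over the nodes as $b\to0$. For small $b$ the criterion prefers $v_i$, and (2) again applies.

For part 3, take
$$b=\tfrac12,\qquad \kappa=\frac1{8D},\qquad \sigma=\frac1{3200D^2},\qquad p=128D^2\sigma^2.$$
Then $\beta\in[1/4,3/4]$, and (1) gives
$$IGS(y)\le\tfrac43\sigma^2<2\sigma^2\le 2p(1-p)\kappa^2\le IGS(z_j).$$
A seeking criterion prefers $z_j$ to $y$, and an averse criterion prefers $v_i$. By (2), $disc(f)\le0$ forces $X(f)\le 2\kappa Dp/\sigma=0.01$. □

## 5 Solutions

We first bound what a shallow tree can discover by what a single test can discover. We then analyze IGC+IGS and the new rule.

### 5.1 Shallow Trees and Single Tests

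The four functions theorem [2] says that if nonnegative functions on a finite distributive lattice satisfy $g_1(x)g_2(y)\le g_3(x\vee y)g_4(x\wedge y)$, then their sums satisfy the same inequality. For MTP$_2$ distributions it has two standard consequences.

**(F1)** Within any box, two nondecreasing functions have nonnegative covariance. This is the FKG inequality. For independent variables it is Harris's inequality.

**(F2)** Fix a list of tests. Let $H,H'$ be boxes of positive probability given by answer vectors $\alpha\le\alpha'$. Then $E[g\mid H]\le E[g\mid H']$ for every nondecreasing $g$.

For (F2), note that $x\in H$ and $y\in H'$ imply $x\wedge y\in H$ and $x\vee y\in H'$. Shift $g$ to be nonnegative and apply the theorem to $gP1_H$, $P1_{H'}$, $gP1_{H'}$ and $P1_H$.

For a box $R$ define
$$\tau_g(R)=P(R)\max_t|\mathrm{Cov}(g,t\mid R)|.$$

**Lemma 1** (after [5, 15]). *Let $P$ be MTP$_2$ and $g$ nondecreasing. For a tree $C$ of depth at most $d$, with leaves $c$, and any box $R$,*
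$$\sum_c\big|E[g1_{R\cap c}]-P(c\mid R)E[g1_R]\big|\le2d\,\tau_g(R).$$
*In particular, $P(R)\,|\mathrm{Cov}(C,g\mid R)|\le d\,\tau_g(R)$.*

*Proof.* Conditioning on $R$ preserves MTP$_2$, so assume that $R$ is the whole space. Pad all paths to length $d$ with constant tests.

Take independent uniform seeds $U_1,\dots,U_d,V_1,\dots,V_d$ in $(0,1)$. A *run* answers a test with $1$ when its seed is at most the probability of $1$ given that run's earlier answers. Running $C$ with the seeds $U$ produces tests $t_1,\dots,t_d$, where $t_j$ depends only on $U_{<j}$.

Run $j$ answers these same tests using the seeds $V_1,\dots,V_j,U_{j+1},\dots,U_d$. Let $H_j$ be its final box, and let $F_j=E[g\mid H_j]$. Given $U_{\le j}$, each test of run $j$ is answered with a fresh seed. Hence:

> (∗) Given $U_{\le j}$, a point drawn from $P(\cdot\mid H_j)$ has distribution $P$.

In particular $E[F_d\mid U]=Eg$. The sum in the lemma therefore equals
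$$E|F_0-Eg|\le\sum_{j=1}^dE|F_{j-1}-F_j|.$$

Fix $j$ and condition on $U_{<j}$. Let $A$ and $A'$ be the answers to $t_j$ in runs $j-1$ and $j$. The runs coincide if $A=A'$. Otherwise, by (F2) and induction, the run answering $1$ has coordinatewise larger answers. Thus
$$|F_{j-1}-F_j|=(F_{j-1}-F_j)(A-A').$$
By (∗), $E[F_{j-1}A]=E[F_jA']=E[gt_j]$.

For the cross terms, fix all of $U$. By (F2), the four variables $F_{j-1},F_j,A,A'$ are nonincreasing in $V$, so Harris's inequality applies.

- Since $E[A'\mid U]=Et_j$, we get $E[F_{j-1}A']\ge Eg\,Et_j$.
- Since $E[A\mid U]$ depends only on $U_{\le j}$ and $E[F_j\mid U_{\le j}]=Eg$, we get $E[F_jA]\ge Eg\,Et_j$.

Hence $E|F_{j-1}-F_j|\le2\,\mathrm{Cov}(g,t_j)$, which proves the first claim. The terms inside the absolute values in the lemma sum to zero and $0\le C\le1$, which gives the second. □

### 5.2 The Criterion IGC+IGS

**Theorem 2.** *On monotone data, grow a tree to depth $D$ by IGC+IGS. For every tree $C$ of depth at most $d$, there is a relabeling $f$ with*
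$$acc(f)\ge acc(C)-\frac d{\sqrt D},\qquad |disc(f)-disc(C)|\le\frac{d}{2b(1-b)\sqrt D}.$$

*Proof.* By the chain rule, the average gains of the $D$ levels sum to at most $2\ln2$. Choose a level whose average gain is at most $2\ln2/D$.

In each node, the chosen score is at least the IGC of every test and at least the IGS of every test. By (1) and Cauchy–Schwarz, both $\sum_R\tau_\eta(R)$ and $\sum_R\tau_\beta(R)$, taken over this level, are at most $1/(2\sqrt D)$. Set $f=E[C\mid R]$ on each node $R$ of the level, and apply Lemma 1 to $\eta$ and to $\beta$. □

The loss of accuracy in Theorem 2 has the right order. The proof uses the golden-ratio game tree [16]. Such read-once formulas are known extremal cases for the inequality of [15].

**Theorem 3.** *Let $d\ge10$ and $D\ge d^2$. There are monotone data with independent bits and $b=1/2$ on which a depth-$d$ tree with zero discrimination exceeds the accuracy of every relabeling of the depth-$D$ IGC+IGS tree by at least $d/(1600\sqrt D)$.*

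*Proof.* Let $\rho=(\sqrt5-1)/2$, and let $k$ be the largest integer with $10\rho^{-k}\le d$. Then $\rho^k<17/d$. Let $g(y)$ be the complete binary NAND formula of height $k$ on independent bits of mean $\rho$.

Since $1-\rho^2=\rho$, every gate has mean $\rho$. Each input is pivotal with probability $\rho^k$. Left-to-right evaluation reads $(1+\rho)^k=\rho^{-k}$ inputs on average.

Add independent fair signs $z_1,\dots,z_D$. Put $\sigma=d/(400\sqrt D)$ and $\kappa=1/(20\sqrt D)$. Let $\eta=1/2+\sigma(g-\rho)$, and let $\beta$ be $1/2+\kappa\sum_i z_i$ clipped to $[0,1]$.

The competitor evaluates $g$ for at most $d$ steps and predicts $-$ if it has not finished. It has zero discrimination. By Markov's inequality, its accuracy is at least
$$\tfrac12+2\sigma(1-\rho)(\rho-0.1)\ge\tfrac12+\tfrac\sigma3.$$

Consider a node of depth less than $D$ where only signs have been tested and their sum has absolute value at most $5\sqrt D$. By (1), each input of $g$ has score at most $\sigma^2\rho^{2k}<\kappa^2$.

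Take an unused sign. By Chebyshev's inequality, the other unused signs have a sum of absolute value at most $4\sqrt D$ with probability at least $15/16$, and then no clipping occurs. The two conditional means of $\beta$ thus differ by at least $15\kappa/8$. By (1), this sign has score at least $\kappa^2$.

The tree therefore tests only signs until their sum leaves $[-5\sqrt D,5\sqrt D]$. By Kolmogorov's inequality this has probability at most $1/25$, and the event is independent of $y$. Every relabeling has accuracy at most
$$\tfrac12+\tfrac{2\sigma}{25}\rho(1-\rho)\le\tfrac12+\tfrac\sigma{50}.$$
The difference from the competitor is at least $\sigma/4$. □

### 5.3 Splitting on Discrimination

A **DISC split** of a node $R$ maximizes $|\mathrm{Cov}(B,t\mid R)|$. When both groups occur in $R$, this is the same as maximizing
$$|P(t=1\mid R,B=0)-P(t=1\mid R,B=1)|,$$
the absolute discrimination of the test within the node.

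For $d\ge1$ and $0<\delta\le1$, set
$$\xi=\frac\delta8,\qquad \gamma=\frac{\xi}{2d},\qquad \zeta=\frac{\xi}{2^{d+2}},\qquad \Lambda=\ln\frac{4d}{\gamma\zeta},$$
$$L=\lceil\Lambda/\gamma^2\rceil,\qquad J=\lceil2\Lambda/\gamma\rceil,\qquad W=JL.$$

> **Algorithm 1: Grow**
> **Input** $d$, $\delta$
> **Output** An unlabeled tree
> Start from a single node, and perform $\lceil6d^2/\xi^3\rceil$ rounds. In each round:
> 1. Grow one level by IGC.
> 2. Grow $W+1$ levels by DISC.

The depth is $O\big(d^5\delta^{-6}(d+\log(1/\delta))^2\big)$, which is $O((d/\delta)^7)$.

The difficulty in analyzing this rule is that a node of negligible probability may carry much of the discrimination. A competitor could exploit cancellation between the positive and negative values of $w$ inside that node. We must bound this cancellation on the scale of the discrimination that our own tree can control, however small that scale is.

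Fix a competitor $C$ of depth at most $d$. Write $z_-=\max(-z,0)$ and $\tau=\tau_w$, and put
$$M(R)=E[w1_R],\qquad h(R)=\frac12\Big(\sum_c|M(R\cap c)|-|M(R)|\Big),$$
where $c$ ranges over the leaves of $C$. Thus $h(R)$ measures the cancellation that these leaves resolve. The definition and Lemma 1 give
$$\sum_cM(R\cap c)_-=M(R)_-+h(R),\qquad h(R)\le d\,\tau(R). \tag{3}$$

**Lemma 2.** *On monotone data, grow $W+1$ levels of DISC splits below a box $S$. Let $m(S)$ be the sum of $|M|$ over the resulting leaves. Then*
$$h(S)\le\xi\,m(S)+(d+1)\big(m(S)-|M(S)|\big).$$

*Proof.* Orient the attributes so that $w$ is nondecreasing. Negating $w$ and reversing all orders preserves the assumptions, the splits and $h$. We may therefore assume $M(S)\ge0$.

For a node $R$ on levels $0,\dots,W$, let $R_1,R_0$ be its children and let $p=P(R_1\mid R)$. Let $m(R)$ be the sum of $|M|$ over the leaves below $R$. By (F1) and the choice of split,
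$$M(R_1)=pM(R)+\tau(R).$$
Equivalently, $\tau(R)=(1-p)M(R_1)-pM(R_0)$. Hence both $\tau(R)$ and $|M(R)|$ are at most $m(R)$.

*Step 1: a flow.* Put $Q(S)=M(S)$. If $Q(R)>0$, define
$$q=\min\{1,M(R_1)/M(R)\},\qquad Q(R_1)=qQ(R),\qquad Q(R_0)=(1-q)Q(R).$$
If $Q(R)=0$, both children receive zero. By induction, $0\le Q(R)\le\max(M(R),0)$. The excess $e(R)=m(R)-Q(R)$ is nonnegative and additive over children, and $M(R)_-\le e(R)$.

Call $R$ *active* if $\tau(R)>\gamma m(R)+e(R)$. For an inactive node, (3) gives
$$\sum_cM(R\cap c)_-\le d\gamma\,m(R)+(d+1)e(R). \tag{4}$$
For an active node we claim
$$Q(R)>\gamma m(R),\qquad q>p+\gamma. \tag{5}$$

The first inequality follows from $\tau(R)\le m(R)$. For the second, if $M(R_1)\le M(R)$, then $q-p=\tau(R)/M(R)>\gamma$. Otherwise $q=1$ and $|M(R_0)|\le m(R)-M(R_1)\le e(R)$, so
$$(1-p)M(R)=\tau(R)+M(R_0)\ge\tau(R)-e(R)>\gamma M(R).$$

*Step 2: negative mass moves the other way.* Fix a leaf $c$ of the competitor. Let $c^\downarrow$ be the box obtained by keeping only those conditions on its path that require the answer $0$. Put $N(R)=M(R\cap c^\downarrow)_-$. We need three facts.

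First,
$$M(R\cap c)_-\le N(R). \tag{6}$$
Indeed, $c$ is the intersection of $c^\downarrow$ with an increasing event. By (F1), the mean of $w$ on $R\cap c^\downarrow$ is at most its mean on $R\cap c$. The former box also has at least as much probability.

Second, the indicator of $c^\downarrow$ is a tree of depth at most $d$. At an active node $M(R)>0$, so Lemma 1 and (5) give
$$N(R)\le d\,\tau(R)\le (d/\gamma)\,Q(R). \tag{7}$$

Third,
$$N(R_1)\le pN(R). \tag{8}$$
This is trivial if $R\cap c^\downarrow$ has probability zero. Otherwise let $p'=P(R_1\mid R\cap c^\downarrow)$. Since $c^\downarrow$ is decreasing, (F1) gives $p'\le p$. Applying (F1) inside $R\cap c^\downarrow$ gives
$$M(R_1\cap c^\downarrow)\ge p'M(R\cap c^\downarrow)\ge-pN(R).$$
If $N(R_1)>0$, then (8) and the additivity of $M$ also give $N(R_0)=N(R)-N(R_1)$.

*Step 3: the two masses separate.* Call $R$ *alive* for $c$ if it is active and $N(R)\ge\zeta Q(R)$. From an alive node, walk down the tree, choosing the child $R_1$ with probability $q$. We show that the walk meets a node that is not alive within $L$ steps with probability at least $\gamma/2$.

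Call an alive node *critical* if $N(R_1)=0$. From a critical node, the walk moves to $R_1$ with probability $q>\gamma$, and $R_1$ is not alive.

At an alive node that is not critical, $N$ is divided in proportions $r$ and $1-r$, where $r\le p<q-\gamma$. The expected value of $Z=\sqrt{N/Q}$ is therefore multiplied by at most
$$\sqrt{qr}+\sqrt{(1-q)(1-r)}\le\sqrt{1-(q-r)^2}\le \exp(-\gamma^2/2).$$
At alive nodes, $\sqrt\zeta\le Z\le\sqrt{d/\gamma}$ by (7). So the probability of passing through $L$ alive noncritical nodes and arriving at an alive node is at most
$$\sqrt{d/(\gamma\zeta)}\,\exp(-L\gamma^2/2)\le\tfrac12.$$
In every other case the walk meets a node that is not alive, or meets a critical node with at least one step remaining. This proves the bound $\gamma/2$.

Apply this to $J$ consecutive blocks of $L$ steps. The level-$W$ nodes whose entire paths are alive carry total flow at most $\exp(-J\gamma/2)Q(S)$. By (7) and the choice of $J$, their values of $N$ sum to at most $\zeta Q(S)$.

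*Step 4: summation.* Stop every path from $S$ at its first node that is not alive for $c$, or at level $W$. The stopping nodes partition $S$. Hence $M(S\cap c)_-$ is at most the sum of $M(R\cap c)_-$ over them. There are three kinds of stopping node.

- Alive nodes contribute at most $\zeta Q(S)$, by (6) and Step 3.
- Active nodes that are not alive contribute at most $\zeta Q(S)$, by (6) and $N<\zeta Q$.
- Inactive nodes belong to the set $I$ of nodes that are the first inactive node on their path.

The nodes of $I$ are disjoint, and $I$ does not depend on $c$. Summing over the at most $2^d$ leaves $c$ and using (3) and (4), we obtain
$$h(S)\le 2^{d+1}\zeta\,Q(S)+d\gamma\,m(S)+(d+1)e(S).$$
Finally, $2^{d+1}\zeta=d\gamma=\xi/2$, $Q(S)\le m(S)$, and $e(S)=m(S)-|M(S)|$. □

### 5.4 Relabeling

**Theorem 4.** *On monotone data, let $T$ be the tree built by Algorithm 1. For every tree $C$ of depth at most $d$, there is a relabeling $f$ of $T$, with at most one randomized leaf, such that*
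$$acc(f)\ge acc(C)-\delta,\qquad disc(f)=(1-\delta/2)\,disc(C).$$

*Proof.* Let $\mu$ be the sum of $|M|$ over the leaves of $T$. Let $a_j$ and $w_j$ be the conditional expectations of $a$ and $w$ given the node on level $j$. Put $u_j=w_j/\mu$, or $u_j=0$ if $\mu=0$. Then $(u_j)$ is a martingale, $w_j=\mu u_j$, and $E|u_j|\le1$.

*Choosing a round.* Let $K=1/\xi$. For $r>0$ define the convex function
$$\phi_r(z)=\begin{cases}z^2,&|z|\le r,\\ 2r|z|-r^2,&|z|>r.\end{cases}$$
Each of the quantities
$$I(\mathit{Class};\text{node on level }j),\qquad E\phi_{2K}(u_j),\qquad E|u_j|$$
is nonnegative and nondecreasing in $j$. Their sum is at most $\ln2+4K+1\le6/\xi$. In some round, therefore, each grows by at most $G=(\xi/d)^2$.

Let that round start on level $j$, and put $s=j+1$. The DISC splits of the round start on level $s$.

*Accuracy.* The splits on level $j$ maximize IGC. By (1) and Cauchy–Schwarz,
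$$\sum_{R\text{ on level }j}\tau_a(R)\le\sqrt{G/2},\qquad E|a_s-a_j|\le\sqrt{2G}.$$
Since $a_s-a_j$ has mean zero, Lemma 1 gives
$$|E[C(a-a_s)]|\le d\sqrt{G/2}+\tfrac12\sqrt{2G}\le2\xi. \tag{9}$$

*Moderate nodes.* Call a node on level $s$ *moderate* if $|u_s|\le K$ on it. The other nodes have total probability at most $\xi$. For $|z|\le K$ and every real $y$,
$$\phi_{2K}(z+y)-\phi_{2K}(z)-\phi_{2K}'(z)y\ge\phi_K(y).$$
The martingale property and Jensen's inequality give
$$\phi_K\big(E[\,|u_{s+1}-u_s|\,1_{\text{moderate}}]\big)\le G.$$
As $G\le K^2$, the expectation inside is at most $\xi/d$. A DISC split satisfies $E[\,|w_{s+1}-w_s|\,1_R]=2\tau(R)$. Hence
$$d\sum_{R\text{ moderate}}\tau(R)\le\xi\mu/2. \tag{10}$$

*The other nodes.* Apply Lemma 2 to every node on level $s$. The values $m(R)$ sum to at most $\mu$, and the values $m(R)-|M(R)|$ sum to at most $G\mu$. Therefore
$$\sum_Rh(R)\le\xi\mu+(d+1)G\mu\le\tfrac32\xi\mu. \tag{11}$$

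*Two relabelings.* On each moderate node, let $f_-$ and $f_+$ both equal $E[C\mid R]$. On the other nodes of level $s$, let $f_-=1[M(R)<0]$ and $f_+=1[M(R)>0]$. By (9), and because the other nodes have probability at most $\xi$,
$$acc(f_\pm)\ge acc(C)-3\xi.$$

On a moderate node, Lemma 1 gives $|E[(f_\pm-C)w1_R]|\le d\,\tau(R)$. On any other node, (3) and its counterpart for positive parts give
$$E[f_-w1_R]-h(R)\le E[Cw1_R]\le E[f_+w1_R]+h(R).$$
Together with (10) and (11), this yields
$$disc(f_-)\le disc(C)+2\xi\mu,\qquad disc(f_+)\ge disc(C)-2\xi\mu.$$

*Removing the error.* On the leaves of $T$, let $g_-=1[M<0]$ and $g_+=1[M>0]$. Since $Ew=0$, we have $disc(g_\pm)=\pm\mu/2$. Put
$$F_\pm=(1-4\xi)f_\pm+4\xi g_\pm.$$
Both have accuracy at least $acc(C)-7\xi$, and
$$disc(F_-)\le(1-4\xi)\,disc(C)\le disc(F_+).$$
Some convex combination of them attains the middle value. Since $\xi=\delta/8$, it has the required accuracy and discrimination. The observation in Section 4.1 reduces the number of randomized leaves to at most one. □

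**Corollary 1.** *On monotone data, the same tree $T$ has the following properties for every $\epsilon\ge0$.*

1. *Under either constraint $disc\le\epsilon$ or $|disc|\le\epsilon$, some feasible relabeling with at most one randomized leaf has accuracy within $\delta$ of every feasible mixture of depth-$d$ trees.*
2. *Under $disc\le\epsilon$, the constraint used in [10], a deterministic relabeling achieves this with an additional loss of at most the largest leaf probability.*

*Proof.* Average the relabelings given by Theorem 4 over the mixture. Multiplying discrimination by $1-\delta/2$ preserves both constraints. Then reduce to one randomized leaf as before. For part 2, round that leaf in the direction that does not increase discrimination. □

## 6 Conclusions

On monotone data, the advantage of IGC+IGS observed in [10] has a precise counterpart. It is the only one of the criteria considered there that approaches the best shallow non-discriminatory tree at a depth independent of the number of attributes. Its guarantee allows a small violation of the bound and deteriorates for small groups. Splitting on discrimination itself removes both limitations.

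The results are worst-case statements about exact statistics, and we report no experiments. The tree of Algorithm 1 can have exponentially many leaves in its depth, and we do not claim that the exponent $7$ is optimal. The best exponent, finite-sample guarantees, and exact bounds for several sensitive attributes remain open.
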